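# Linear Regression: Joint Inference from Cluster Estimates with Unrestricted Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Basak and Das (2026) average the least squares estimates of $G$ clusters and obtain a $\chi^2_q$ limit for the Wald statistic of $q$ restrictions. Their conditions make every cluster negligible. This article removes that requirement by replacing the chi-square critical value $c$ with $c/(1-c/G)$. For normal cluster estimates, the resulting test keeps its level in finite samples, whatever the cluster sizes and the within-cluster dependence, as soon as $c\ge q+K$. Here $K$ is an absolute constant. The threshold is optimal up to the value of $K$, because the claim fails for $c<q+2$. Thus one range of levels works for all $q$, and every level below one half works for large $q$. For $q=2$, all levels up to 6.3% work. For non-normal errors, we give a size bound in which only the influential clusters need to be nearly normal. The results extend to random coefficients.

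**Key Words:** Cluster dependence, Wald test, Hotelling's statistic, heterogeneous covariance matrices.

**JEL Classification:** C01, C12

## 1 Introduction

Clustered samples often combine groups of very different sizes, with unknown dependence inside each group. One response is to fit the regression in each cluster and average the results, as in the mean group estimator of Pesaran and Smith (1995). Dey, Basak and Das (2026), henceforth DBD, develop this approach for cross-sectional data. Their Theorem 2.4 gives a chi-square limit for the Wald statistic as $G\to\infty$. It assumes that the eigenvalues of the estimator's variance have a common order. Under weak or semi-strong dependence, it also restricts the cluster sizes $N_g$. Two simple designs lie outside that theorem.

*Example 1.* Let the errors be independent with equal variances, let $X_g'X_g=N_gI$, and let $N_g=ng^2$. The first cluster supplies more than 60% of the variance of the average, however large $G$ is. The ratio $\sum N_g^{-2}/(\sum N_g^{-1})^2$, which DBD need to vanish, tends to $2/5$.

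*Example 2.* Let all clusters have the same size, much larger than $G$. Suppose a common shock affects one coefficient in a few clusters and another coefficient in a few others. These clusters dominate, and their covariance matrices are not proportional.

The large-$G$ results of Hansen and Lee (2019) and Djogbenou, MacKinnon and Nielsen (2019) also require negligible clusters. The recent Berry–Esseen and moderate deviation bounds for Hotelling's statistic of Liu, Shao, Shi and Xu (2026) are informative only when a Lyapunov sum is small.

The closest work concerns one restriction. Bakirov and Székely (2006) proved that the $t$-test is conservative at the 5% level for independent normal variables with unequal variances. Ibragimov and Müller (2010) applied this to cluster estimates. For several restrictions, Bester, Conley and Hansen (2011) obtain an $F$ limit with homogeneous clusters. Building on Eaton and Efron (1970), Pinelis (1994) assumes only symmetry and bounds the rejection probability by $2e^3/9\approx4.46$ times the chi-square tail. The sign-change tests of Canay, Romano and Shaikh (2017) allow heterogeneity, but their critical values change with the data and with the hypothesized parameter.

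We prove a multivariate counterpart of the Bakirov–Székely bound for arbitrary covariance matrices. Pinelis's factor is replaced by one, beyond a threshold that exceeds the mean of $\chi_q^2$ by an absolute constant. We then extend the bound to non-normal errors, uniformly in $G$ and in the covariance matrices.

Section 2 states the results for constant parameters, and Section 3 treats random coefficients. Section 4 compares critical values. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model with Constant Parameters

Consider
$$Y_g=X_g\beta+\epsilon_g,\qquad g=1,\dots,G,$$
where $X_g$ is $N_g\times k$ with rank $k$. Put $\hat\beta_g=(X_g'X_g)^{-1}X_g'Y_g$ and $\hat{\bar\beta}=G^{-1}\sum_g\hat\beta_g$. We test $H_0:R\beta=r$, where $R$ is $q\times k$ with rank $q\ge2$. Write $Z_g=R(\hat\beta_g-\beta)$. All assumptions and conclusions may be read conditionally on the regressors.

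**Assumption 1.** The vectors $Z_g$ are independent, with mean zero and positive definite covariance matrices $\Sigma_g$.

**Assumption 2.** Each $Z_g$ is normal.

Both hold conditionally on the regressors if the errors are independent $N(0,\Omega_g)$ vectors with arbitrary positive definite $\Omega_g$. No relation among the $\Sigma_g$ is imposed.

### 2.1 The Proposed Test

The variance estimator of DBD equals $\hat V_G=G^{-1}\sum_g(\hat\beta_g-\hat{\bar\beta})(\hat\beta_g-\hat{\bar\beta})'$. Their statistic is
$$W=G(R\hat{\bar\beta}-r)'(R\hat V_GR')^{-1}(R\hat{\bar\beta}-r).$$
We set $W=\infty$ if the inverse does not exist. Let $\bar F$ and $f$ be the tail function and density of $\chi^2_q$. For a nominal level $\alpha=\bar F(c)$ and $G>c$, we reject when
$$W>\frac{c}{1-c/G}.\tag{1}$$

Define
$$S=\sum_gZ_g,\qquad A=\sum_gZ_gZ_g',\qquad Q=S'A^{-1}S.$$
Under $H_0$, and when $A$ is invertible, the Sherman–Morrison formula gives $W=Q/(1-Q/G)$. So (1) is the event $Q>c$.

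**Definition 2.1.** A number $c>q$ is *conservative* if, under Assumptions 1 and 2,
$$\mathbb P(Q>c)\le\bar F(c)$$
for every $G>c$ and all $\Sigma_1,\dots,\Sigma_G$.

**Theorem 2.1.**

(a) *There is an absolute constant $K$ such that, for every $q\ge2$, each $c\ge\min(q+K,8q)$ is conservative.*

(b) *For $q=2$, each $c\ge11/2$ is conservative.*

Since $\mathbb P(\chi_q^2>q+K)\to1/2$ and $e^{-11/4}>0.063$, we obtain the following.

**Corollary 2.1.** *Under Assumptions 1 and 2, test (1) has size at most $\alpha$ in each of these cases:*

1. *$q$ is arbitrary and $\alpha\le\alpha_0$, where $\alpha_0>0$ is an absolute constant;*
2. *$\alpha<1/2$ and $q\ge q(\alpha)$;*
3. *$q=2$ and $\alpha\le0.063$.*

The next result shows that the bound is attained and that $K$ cannot be less than 2.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with equal $\Sigma_g$. Then $\mathbb P(Q>c)\to\bar F(c)$ as $G\to\infty$. If $0<c<q+2$, then $\mathbb P(Q>c)>\bar F(c)$ for all large $G$.*

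**Remark 1.** Symmetry alone does not give Theorem 2.1(b). Let three clusters equal $\pm(1,0)'$ and three equal $\pm(0,1)'$, with independent fair signs. Then $Q=6$ with probability $1/16$, while the 5% critical value is $5.99$. The over-rejection survives adding clusters of very small variance and perturbing the $\Sigma_g$ to be positive definite.

### 2.2 Non-normal Errors

**Assumption 3.** For some $\gamma\in(0,1]$ and $M<\infty$, the vectors $\xi_g=\Sigma_g^{-1/2}Z_g$ satisfy $\mathbb E\|\xi_g\|^{2+\gamma}\le M$.

**Definition 2.2.** The *influence* of cluster $g$ is
$$\iota_g=1-\frac{\mathbb E\det(A-Z_gZ_g')}{\mathbb E\det A}.$$
Its *non-normality* $d_g$ is the Wasserstein-1 distance between the law of $\xi_g$ and $N(0,I_q)$.

By the Cauchy–Binet formula, the influences depend only on the $\Sigma_g$, lie in $[0,1]$, and sum to $q$. Also $d_g\le2\sqrt q$.

**Theorem 2.3.** *Let $c$ be conservative and $G>c$. Under $H_0$ and Assumptions 1 and 3,*
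$$\mathbb P\Big(W>\frac c{1-c/G}\Big)\le\bar F(c)+C\big(\max_g\iota_gd_g\big)^{\gamma/\{(3+\gamma)(9q+1)\}},$$
*where $C$ depends only on $q,c,\gamma$ and $M$.*

**Remark 2.** The error vanishes when all clusters are negligible. To see this, normalize $\sum_g\Sigma_g=I$ and let $\max_g\operatorname{tr}\Sigma_g\to0$. Hadamard's inequality gives $\iota_g\,\mathbb E\det A\le q^{q-1}\operatorname{tr}\Sigma_g$. Since $A\to I$ in probability, Fatou's lemma gives $\liminf\mathbb E\det A\ge1$. This is the regime of DBD, although their moment assumptions are formulated differently.

The error also vanishes when $\max_gd_g\to0$, with $G$ fixed or growing. This covers Example 1 as $n\to\infty$, given a uniform central limit theorem within clusters. Mixed designs are covered too, such as Example 2 with normal shocks and nearly normal estimates elsewhere.

**Remark 3.** The correction preserves the rate of the estimator. If $G\ge2c$, the critical value in (1) is at most $2c$, and $\mathbb E[R\hat V_GR']\preceq G^{-1}\sum_g\Sigma_g$. The confidence ellipsoid therefore has radius $O_P(1)$ in the metric of the true variance of $R\hat{\bar\beta}$.

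## 3 Linear Model with Varying Parameters

Now let
$$Y_g=X_g(\beta+u_g)+\epsilon_g.$$

**Assumption 4.** Given the regressors, all $u_g$ and $\epsilon_g$ are independent with mean zero. Their covariance matrices are $\Delta_g\succeq0$ and $\Omega_g\succ0$.

Theorem 3.4 of DBD needs a fixed positive definite matrix $\Delta_g=\Delta$. Here the $\Delta_g$ may differ, be singular, or shrink with the sample.

**Theorem 3.1.** *Under Assumption 4, Theorem 2.1 and Corollary 2.1 hold if $u_g$ and $\epsilon_g$ are conditionally normal. Theorem 2.3 holds if Assumption 3 is satisfied.*

Indeed, $Z_g=R\{u_g+(X_g'X_g)^{-1}X_g'\epsilon_g\}$ satisfies Assumption 1, and the results of Section 2 concern only the $Z_g$. One can therefore use (1) without first deciding whether the coefficients vary.

## 4 Numerical Comparison

The table gives 5% critical values of $W$ for $q=2$, computed from closed formulas. The first row is exact for equal covariance matrices, so no valid constant critical value can be smaller. The last row is (1) with $\bar F(c)=0.05/(2e^3/9)$.

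| $G$ | 10 | 25 | 50 | 100 |
|---|---|---|---|---|
| Hotelling, equal covariances | 11.15 | 7.44 | 6.65 | 6.30 |
| Test (1) | 14.95 | 7.88 | 6.81 | 6.37 |
| Pinelis's factor | 88.36 | 14.02 | 10.95 | 9.87 |

With 25 clusters, allowing arbitrary heterogeneity raises the critical value by about 6%.

## 5 Conclusion

A simple correction makes the Wald test based on cluster estimates valid without negligible clusters or a consistent variance estimator. The point beyond which all critical values are conservative lies between $q+2$ and $q+K$.

We have not computed $K$. The 5% level is therefore established for $q=2$ and for all sufficiently large $q$. For intermediate $q$, the explicit guarantee is only $c\ge8q$. We conjecture that $K=2$ suffices.

## 6 Appendix

Until Section 6.6, $C$ and $\kappa$ denote positive absolute constants that may change between lines, and the $Z_g$ are normal with $G>\max(c,q)$.

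The proof of Theorem 2.1(a) uses the weighted law
$$d\mathbb P^*=\frac{\sqrt{\det A}}{\mathbb E\sqrt{\det A}}\,d\mathbb P.$$
An exact formula for this law handles large $c$, and also designs in which all variance shares are small. In the remaining designs, heterogeneity lowers the tail by more than the error of a Fourier approximation.

### 6.1 Preliminary Results

The first lemma uses a monotonicity argument of the kind applied to binomial tails by Anderson and Samuels (1967).

**Lemma 6.1.** *For real $n>\max(c,q)$, let $\pi_n=\mathbb P(nB>c)$ with $B\sim\mathrm{Beta}(q/2,(n-q)/2)$. Then $\pi_n\to\bar F(c)$. If $c\ge q+2$, then $\pi_n\le\bar F(c)$. If $0<c<q+2$, then $\pi_n>\bar F(c)$ for all large $n$.*

*Proof.* The limit is standard. Put $g(x)=x^{q/2+1}(1-x)^{(n-q)/2}$. The incomplete beta recurrence
$$I_x(a,b+1)=I_x(a,b)+\frac{x^a(1-x)^b}{b\,\mathrm B(a,b)}$$
and the substitution $x=c/y$ give
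$$\pi_{n+2}-\pi_n=\frac{\int_n^{n+2}\{g(c/y)-g(c/n)\}\,dy}{c\,\mathrm B(q/2,(n-q)/2+1)}.$$
The function $g$ increases up to $(q+2)/(n+2)$ and then decreases. So the difference is nonnegative if $c\ge q+2$, and negative for large $n$ if $c<q+2$. ∎

**Proof of Theorem 2.2.** With equal covariances, $Q/G\sim\mathrm{Beta}(q/2,(G-q)/2)$. Apply Lemma 6.1. ∎

**Lemma 6.2.** *If $\mathbb P^*(Q>c)\le\bar F(c)$ for all positive definite $\Sigma_1,\dots,\Sigma_G$, then the same is true of $\mathbb P$.*

*Proof.* Use the identity
$$1=(2\pi)^{-q/2}\sqrt{\det A}\int e^{-v'Av/2}\,dv.$$
It expresses $\mathbb P$ as a mixture over $v$ of the laws $\mathbb P^*$ built from the covariance matrices $(\Sigma_g^{-1}+vv')^{-1}$. ∎

A *profile* is a vector $s\in(0,\infty)^G$ together with a set $J$ of at most $q$ clusters. Put $\nu_g=3$ for $g\in J$ and $\nu_g=1$ otherwise. For $\lambda>0$, define
$$p_g(\lambda)=\frac{\lambda s_g}{1+\lambda s_g},\qquad m(\lambda)=\sum_gp_g(\lambda),\qquad w(\lambda)=\lambda^{q/2-1}\prod_g(1+\lambda s_g)^{-\nu_g/2}.$$
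Let $H=\int_0^\infty w$. For $0<c<G$, let
$$\mathcal T(t)=\int_0^\infty w\,\mathbf 1\Big\{m+2\sum_{g\in J}t_gp_g>c\Big\}\,d\lambda,\qquad T(c)=\prod_{g\in J}(1+\partial_{t_g})\,\mathcal T(t)\Big|_{t=0}.$$
Since $m'>0$, the function $T$ is smooth in $(c,s)$.

The next proof starts from the Gaussian integral used in the method of mixtures (de la Peña, Lai and Shao, 2009).

**Lemma 6.3.** *There is a distribution over profiles of the form $s_g=e'\Sigma_ge$, $\|e\|=1$, such that $\mathbb P^*(Q>c)$ is the mean of $T(c)/H$ for all $0<c<G$.*

*Proof.* For $\theta\ge0$,
$$\mathbb E\big[\sqrt{\det A}\,e^{\theta Q/2}\big]=(2\pi)^{-q/2}\int\mathbb E\big[\det A\;e^{\sqrt\theta\,v'S-v'Av/2}\big]\,dv.$$
Write $v=\sqrt\lambda\,e$ and $y_g=e'Z_g\sim N(0,s_g)$. Normal regression gives $\mathbb E[Z_gZ_g'\mid y]=y_g^2b_gb_g'+C_g$ with $C_g\succeq0$.

By Cauchy–Binet, $\det A$ is the sum of the squared determinants of all sets of $q$ distinct $Z_g$. The conditional mean of each term is multilinear in the second-moment matrices, and it is nonnegative on positive semidefinite matrices. Hence
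$$\mathbb E[\det A\mid y]=\sum_{|J|\le q}a_J(e)\prod_{g\in J}\frac{y_g^2}{s_g},$$
with continuous $a_J\ge0$. Direct integration gives
$$\mathbb E\,e^{\sqrt{\theta\lambda}\,y_g-\lambda y_g^2/2}=\frac{e^{\theta p_g/2}}{(1+\lambda s_g)^{1/2}},\qquad
\mathbb E\Big[\frac{y_g^2}{s_g}e^{\sqrt{\theta\lambda}\,y_g-\lambda y_g^2/2}\Big]=\frac{(1+\theta p_g)e^{\theta p_g/2}}{(1+\lambda s_g)^{3/2}}.$$

Give $(e,J)$ a weight proportional to $a_J(e)H$. For $\phi(x)=e^{\theta x/2}$, we have shown that $\mathbb E^*\phi(Q)$ is the mean of
$$H^{-1}\int w(\lambda)\Big[\prod_{g\in J}\big(1+2p_g(\lambda)\partial_x\big)\phi\Big](m(\lambda))\,d\lambda.$$
Both $Q$ and $m$ lie in $[0,G]$. The identity therefore extends to polynomials, and then to $C^q[0,G]$. Let smooth functions $\phi$ increase to $\mathbf 1_{(c,\infty)}$ and integrate by parts in the variable $m$. ∎

Rescaling $s$ or $w$ does not change $T/H$. At a given $c$ we may thus assume $m(1)=c$ and $w(1)=1$. Write $p_g=p_g(1)$, $P=\sum_{g\in J}p_g$ and $\zeta=1-\lambda$. Then
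$$w=(1-\zeta)^{q/2-1}\prod_g(1-\zeta p_g)^{-\nu_g/2},\qquad p_g(\lambda)=\frac{(1-\zeta)p_g}{1-\zeta p_g},$$
$$c-m(\lambda)=\zeta\,\tau(\zeta),\qquad \tau(\zeta)=\sum_g\frac{p_g(1-p_g)}{1-\zeta p_g}.$$

Put $\tau=\tau(0)$ and $\log\{\tau(\zeta)/\tau\}=\sum_{r\ge1}\delta_r\zeta^r/r$. The zeros of $\tau(\zeta)$ interlace its poles. So $\delta_r$ is an alternating sum of the $r$th powers of a decreasing sequence in $(0,1)$, and $0\le\delta_r\le1$.

For a function $\phi$ of $\lambda$, define
$$\mathcal L_j[\phi]=(-2\partial_x)^j\{(w\phi/m')(m^{-1}(x))\}\big|_{x=c}.$$
Differentiation of $\mathcal T$ gives
$$-T'(c)=\sum_{I\subset J}\mathcal L_{|I|}\Big[\prod_{g\in I}p_g(\cdot)\Big],\qquad \partial_{t_g}^2\mathcal T(0)=2\mathcal L_1[p_g(\cdot)^2].\tag{2}$$

By Lagrange's formula, $\mathcal L_j[\phi]=2^jj!\,[\zeta^j]\{w\phi\,\tau(\zeta)^{-j-1}\}$, where $[\zeta^j]$ extracts a Taylor coefficient. For $\phi=\prod_gp_g(\cdot)^{k_g}$ with $\sum_gk_g=l$, this reads
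$$\mathcal L_j[\phi]=\frac{\prod_gp_g^{k_g}}{\tau^{j+1}}\,2^jj!\,[\zeta^j]\exp\sum_{r\ge1}\frac{a_r\zeta^r}{2r},\tag{3}$$
where
$$a_r=\sum_g(\nu_g+2k_g)p_g^r-(q-2+2l)-2(j+1)\delta_r.$$

### 6.2 Two Bounds for Profiles

**Lemma 6.4.** *If $c\ge8q$, every profile satisfies $-T'(c)\le f(c)H$.*

*Proof.* Put $x=q/c\le1/8$, $b=\sum_gp_g^2/c$ and $L=c-q+4P\ge7q$. Then $\tau=c(1-b)$.

Consider a term of (2) with $|I|=j\le q$. In (3),
$$-(q+4j)\le a_r\le L+2-2j.$$
Hence $|a_r|\le L+2-2j$. Comparison with the series of $(1-\zeta)^{-(L+2-2j)/2}$ bounds the term by $\tau^{-j-1}L^j\prod_Ip_g$. Summing over $I$ gives
$$-cT'(c)\le(1-b)^{-q-1}\prod_{g\in J}\{1+p_g(1-x+4P/c)\}.\tag{4}$$

We next bound $H$ from below. The function $\varrho(\lambda)=w(\lambda)\lambda^{1-q/2}$ is log-convex. Jensen's inequality, under the gamma law with shape $q/2$ and mean $\lambda_0$, gives
$$H\ge\Gamma(q/2)(2e\lambda_0/q)^{q/2}\varrho(\lambda_0).$$
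Choose $\lambda_0=x(1-b)$ and put $\zeta_0=1-\lambda_0$. Then
$$cf(c)H\ge e^{(q-c)/2}(1-b)^{q/2}\varrho(\lambda_0).$$

Since $-p^{-1}\log(1-\zeta_0p)$ is convex in $p$,
$$\prod_g(1-\zeta_0p_g)^{-1/2}\ge(1-\zeta_0b)^{-c/(2b)}=\{(1-b)(1+xb)\}^{-c/(2b)}.$$
Now use $\log(1+xb)\le xb$ and $\zeta_0\ge1-x$. With $\ell=-\log(1-b)$, use also $\ell/b-1\ge\ell/2$. The result is
$$cf(c)H\ge(1-b)^{-(c-2q)/4}\prod_{g\in J}\{1-(1-x)p_g\}^{-1}.\tag{5}$$

We have $(c-2q)/4\ge q+1$. The ratio of the products in (4) and (5) is at most
$$\exp\Big\{4P^2/c-(1-x)^2\sum_{g\in J}p_g^2\Big\}.$$
This is at most one, because $P^2\le q\sum_Jp_g^2$ and $4x\le(1-x)^2$. ∎

**Lemma 6.5.** *For all sufficiently large $q$, if $q+7\le c\le8q$ and $\max_gs_g\le q^{-5}\sum_gs_g$, then $T(c)\le\bar F(c)H$.*

*Proof.* We have $c\ge\sum_gs_g/(1+\max_gs_g)$. Hence $\max_gp_g\le8q^{-4}$ and $P\le8q^{-3}$. On the disc $|\zeta|\le1/c$,
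$$|\tau(\zeta)|\ge c/2,\qquad |p_g(\lambda)|\le2p_g,\qquad |w|\le C.$$
Let $t$ be complex with $\sum_J|t_g|p_g<1/8$. By Rouché's theorem, the equation $m+2\sum_Jt_gp_g=c$ has exactly one root in that disc. So $\mathcal T$ extends analytically to these $t$, and $|\mathcal T(t)-\mathcal T(0)|\le C/c$.

For $|I|=j$, Cauchy's estimate with radii $1/(9jp_g)$ gives
$$\Big|\prod_{g\in I}\partial_{t_g}\mathcal T(0)\Big|\le \frac Cc(9j)^j\prod_{g\in I}p_g.$$
The terms of order $j$ in $T(c)$ therefore total at most $C(9eP)^j/c$. The function $u\mapsto\mathcal T(u\mathbf 1)$ is analytic for $|u|<1/(8P)$, so its second-order Taylor remainder at $u=1$ is $O(P^3/c)$. Comparing the two expansions,
$$T(c)=\mathcal T(\mathbf 1)-\tfrac12\sum_{g\in J}\partial_{t_g}^2\mathcal T(0)+O(P^3/c).$$

By (2) and (3),
$$\tfrac12\partial_{t_g}^2\mathcal T(0)\ge p_g^2(c-q-6)/\tau^2\ge p_g^2/c^2.$$
Also $P^3\le8q^{-2}\sum_Jp_g^2$. Thus $T(c)\le\mathcal T(\mathbf 1)$ for large $q$.

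Rescale again, so that $\sum_g\nu_gp_g(1)=c$ and $w(1)=1$. Then $\mathcal T(\mathbf 1)=\int_1^\infty w$. Put $b=\sum_g\nu_gp_g(1)^2/c$ and
$$w_b(\lambda)=\lambda^{q/2-1}\{1+(\lambda-1)b\}^{-c/(2b)}.$$
The function $p^{-1}\log\{1+(\lambda-1)p\}$ is convex in $p$ for $\lambda>1$ and concave for $\lambda<1$. So $w\le w_b$ on $(1,\infty)$ and $w\ge w_b$ on $(0,1)$. It follows that
$$\frac{\mathcal T(\mathbf 1)}H\le\frac{\int_1^\infty w_b}{\int_0^\infty w_b}=\pi_{c/b}\le\bar F(c),$$
by the substitution $x=\lambda b/(1-b+\lambda b)$ and Lemma 6.1. ∎

### 6.3 Random Signs

Fix nonzero vectors $a_g\in\mathbb R^q$ with $\sum_ga_ga_g'=I_q$. Let $\varepsilon_g$ be independent fair signs, and put
$$h_g=\|a_g\|^2,\qquad \bar h=\frac1q\sum_gh_g^2\le1,\qquad Q_\varepsilon=\Big\|\sum_g\varepsilon_ga_g\Big\|^2.$$
Then $\sum_gh_g=q$, and $Q_\varepsilon$ has mean $q$ and variance $2q(1-\bar h)$.

**Result 6.1.** We use three published facts.

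1. (Brascamp–Lieb inequality, in the form of Ball, 1989.) For measurable $F_g\ge0$,
$$\int_{\mathbb R^q}\prod_gF_g(a_g'x/\sqrt{h_g})^{h_g}\,dx\le\prod_g\Big(\int_{\mathbb R}F_g\Big)^{h_g}.$$
2. (Selberg's majorant; see Vaaler, 1985.) The indicator of a bounded interval has a continuous integrable majorant with spectrum in $[-L,L]$ and excess integral at most $C/L$.
3. (Götze and Tikhomirov, 2002; see also Shao and Zhang, 2019.) For a symmetric matrix $D\neq0$ with zero diagonal, the Kolmogorov distance from the standardized form $\varepsilon'D\varepsilon$ to $N(0,1)$ is at most $C\|D\|_{\rm op}/\|D\|_F$.

Let $\mathcal M(\theta)=\mathbb Ee^{\theta Q_\varepsilon/2}$. A Gaussian integral shows that
$$\mathcal M(\theta)=\Big(\frac{\sigma}{2\pi}\Big)^{q/2}\int\prod_g\cosh(\sqrt{\theta\sigma}\,a_g'x)\,e^{-\sigma\|x\|^2/2}\,dx\tag{6}$$
for $\sigma>0$. By analytic continuation, (6) holds for $\operatorname{Re}\sigma>0$. For $\operatorname{Re}\theta<1$, take $\sigma=1/(1-\theta)$ and put $z=\theta/(1-\theta)$. Then
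$$\mathcal M(\theta)=(1-\theta)^{-q/2}\Psi(z),\qquad \Psi(z)=\mathbb E\prod_g\chi(zy_g^2),\qquad \chi(u)=e^{-u/2}\cosh\sqrt u.$$
Here $y_g=a_g'x$ with $x\sim N(0,I_q)$. If $\eta\sim N(0,1)$ and $\phi\ge0$, Result 6.1(1) gives
$$\mathbb E\prod_g\phi(y_g^2)\le\prod_g\big\{\mathbb E\,\phi(h_g\eta^2)^{1/h_g}\big\}^{h_g}.\tag{7}$$

Part (iii) below is an estimate of Weyl type; compare Bentkus and Götze (1997).

**Lemma 6.6.**

(i) *We have $|\Psi(z)|\le1$ for $|\arg z|\le\pi/4$, and $\Psi(z)\le e^{-\kappa q\bar hz^2}$ for $0\le z\le7$.*

(ii) *Let $|z|\le1/8$ and $\mathcal E=e^{Cq\bar h|z|^2}$. Then $|\Psi(z)-1|\le Cq\bar h|z|^2\mathcal E$. Moreover,*
$$\Psi(z)=1-q\bar hz^2/4+\Psi_e(z)+O(q\bar h|z|^3\mathcal E),$$
*where $\Psi_e$ is an even polynomial with $|\Psi_e(z)|\le C(q\bar h)^2|z|^4\mathcal E$.*

(iii) *For each $\omega_0>0$ there is $\epsilon>0$ such that*
$$|\mathcal M(\theta_0+i\omega)|\le(1-\theta_0)^{-q/2}e^{-\epsilon q}$$
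*whenever $0\le\theta_0\le7/8$ and $\omega_0\le|\omega|\le\epsilon/\bar h$.*

*Proof.* (i) The product formula for $\cosh$ gives $\chi(u)=\prod_j(1+b_ju)e^{-b_ju}$ with $b_j>0$. For $|\arg u|\le\pi/4$,
$$|1+u|^2\le1+2\operatorname{Re}u+2(\operatorname{Re}u)^2\le e^{2\operatorname{Re}u}.$$
This proves the first claim. On $[0,7]$ we have $\chi(u)\le e^{-\kappa u^2}$. Applying this on $\{|\eta|\le1\}$ gives $\mathbb E\chi(zh\eta^2)^{1/h}\le1-\kappa z^2h$. Now use (7).

(ii) We have $\chi(u)=1-u^2/12+\cdots$, and its Taylor coefficients are dominated in modulus by those of $\mu(r)=e^r-r$. For $r\ge0$,
$$e^r/2\le\mu(r)\le e^{\min(r,r^2)}.$$
Put $\Pi=\prod_g\mu(|z|y_g^2)$. Since
$$\mathbb E\mu(|z|h\eta^2)^{2/h}\le1+2|z|^2h\,\mathbb E[\eta^4e^{2|z|\eta^2}]\le1+Ch|z|^2,$$
inequality (7) gives $\|\Pi\|_2\le\mathcal E$. Expanding the products,
$$\prod_g\chi(zy_g^2)=\prod_g\Big(1-\frac{z^2y_g^4}{12}\Big)+O\Big(|z|^3\,\Pi\sum_gy_g^6\Big),$$
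$$\prod_g\Big(1-\frac{z^2y_g^4}{12}\Big)=1-\frac{z^2}{12}\sum_gy_g^4+O\Big(|z|^4\,\Pi\Big(\sum_gy_g^4\Big)^2\Big).$$
The last remainder is an even polynomial, and we define $\Psi_e$ as its mean. We have $\mathbb E\sum_gy_g^4=3q\bar h$. By Minkowski's inequality, $\|\sum_gy_g^6\|_2$ and $\|\sum_gy_g^4\|_4$ are at most $Cq\bar h$. The Cauchy–Schwarz inequality gives the expansion. The bound on $|\Psi-1|$ follows after enlarging the constant in $\mathcal E$.

(iii) Let $\theta=\theta_0+i\omega$, and take $\sigma=1/(2-\theta)$ in (6). Result 6.1(1) and the arithmetic–geometric mean inequality give
$$|\mathcal M(\theta)|^{1/q}\le\sum_g\frac{h_g}q\,\mathcal I(h_g),\tag{8}$$
where
$$\mathcal I(h)=\sqrt{\frac{|\sigma|}{2\pi}}\int|\cosh(\sqrt{\theta\sigma h}\,x)|^{1/h}e^{-x^2\operatorname{Re}\sigma/2}\,dx.$$

Write $\sqrt{\theta\sigma}=a+ib$. Since $\theta\sigma=2\sigma-1$ and $|\theta\sigma|\le(1+|\theta\sigma|^2)/2$, we get $a^2\le|\sigma|^2$. Hence
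$$\operatorname{Re}\sigma-a^2\ge(1-\theta_0)|\sigma|^2\ge|\sigma|^2/8.$$
By treating $|u|\le1$ and $|u|>1$ separately, one also sees that
$$|\cosh(u+iv)|^2=\cosh^2u-\sin^2v\le e^{u^2-\kappa\sin^2v}.$$
The integrand of $\mathcal I(h)$ is therefore at most
$$\exp\{-|\sigma|^2x^2/16-\kappa\sin^2(b\sqrt h\,x)/h\}.\tag{9}$$

For large $|\omega|$ we have $|b|\asymp1$ and $|\sigma|\asymp1/|\omega|$. The periodic factor in (9) then has integral at most $C$ over each period. Summing over periods gives
$$\mathcal I(h)\le C(|\omega|^{-1/2}+\sqrt{|\omega|h}).$$
By Jensen's inequality, (8) is at most $C(|\omega|^{-1/2}+\sqrt{|\omega|\bar h})$. This is at most $1/2$ if $|\omega|\ge\omega_1$, with $\omega_1$ large, and $\epsilon$ is small.

For $\omega_0\le|\omega|\le\omega_1$, (9) shows that $\mathcal I$ is bounded. By dominated convergence, as $h\to0$ and uniformly in these $\theta$,
$$\mathcal I(h)^2\to\frac{|2-\theta|}{(1-\theta_0)(2-\theta_0)+\omega^2}\le\frac1{1-\theta_0}\cdot\frac{2-\theta_0}{|2-\theta|}.$$
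The last factor is bounded away from one. The weights $h_g/q$ put mass at most $\sqrt{\bar h}$ on $\{h_g>\sqrt{\bar h}\}$, and $\bar h\le\epsilon/\omega_0$. A small $\epsilon$ completes the proof. ∎

**Lemma 6.7.** *There are absolute constants $K_0$ and $q_0$ such that, for $q\ge q_0$ and $q+K_0\le c\le8q$,*
$$\mathbb P(Q_\varepsilon>c)\le\bar F(c)\big(1-\bar h/\sqrt q+q^{-19}\big).$$

*Proof.* Write $\bar F=\bar F(c)$, and put
$$t=\frac{c-q}{\sqrt{2q}},\qquad B(\theta)=e^{-\theta c/2}(1-\theta)^{-q/2},\qquad \theta_*=1-\frac qc.$$
Let $\theta_0=\max(\theta_*,q^{-1/2})$ and $B_0=B(\theta_0)$. Then $B_0\asymp B(\theta_*)$ and $\theta_0\sqrt q\asymp1+t$.

Stirling's formula gives $f(c)\asymp B_0/\sqrt q$. On $[c,c+\sqrt q]$ we have $-(\log f)'\le C(1+t)/\sqrt q$. Thus
$$\bar F\ge\kappa B_0/(\theta_0\sqrt q).\tag{10}$$

We will choose constants in the following order: $t_1$ large, $h_0$ small, $t_2$ and $u_0$ large, $K_0$ large, and $q_0$ large.

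*Step 1: smoothing when $\bar h\le h_0$.* Fix $\omega_0=1/2560$, take $\epsilon$ from Lemma 6.6(iii), and set $L=\min(\epsilon/\bar h,q^{20})$. For small $h_0$ we have $L\ge\omega_0$.

The function $e^{-\theta_0x/2}\mathbf 1\{x\ge0\}$ is a probability mixture of indicators of intervals. Apply Result 6.1(2) to each of them and use Fourier inversion. With $\theta=\theta_0+i\omega$,
$$\mathbb P(Q_\varepsilon>c)\le\frac1{2\pi}\int_{-L}^LB(\theta)\Psi(z)\frac{d\omega}\theta+\frac CL\int_{-L}^L|B(\theta)\Psi(z)|\,d\omega.$$
We also have
$$\bar F=\frac1{2\pi}\int_{\mathbb R}B(\theta)\frac{d\omega}\theta,\qquad |B(\theta)|\le B_0(1+\omega^2)^{-q/4}.$$
By Lemma 6.6(iii) and (10), the range $|\omega|>\omega_0$ contributes $O(q^{-20}\bar F)$ to these expressions.

Let $|\omega|\le\omega_0$ and $z_0=\theta_0/(1-\theta_0)$. Then $|B(\theta)|\le B_0e^{-q\omega^2/5}$ and $|z-z_0|\le64|\omega|$. There are two ranges.

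- If $|\omega|\le z_0/256$, then $|z-z_0|\le z_0/4$, and so $|\Psi(z)|\le1$.
- If $|\omega|>z_0/256$, then $|z|\le320|\omega|\le1/8$. For small $h_0$, Lemma 6.6(ii) gives $|\Psi(z)-1|\le C\bar he^{q\omega^2/10}$.

In both ranges $|B\Psi|\le CB_0e^{-q\omega^2/10}$. Using (10), we obtain
$$\mathbb P(Q_\varepsilon>c)\le\bar F-\mathcal D+C(\theta_0\bar h+q^{-20})\bar F,\tag{11}$$
where
$$\mathcal D=\frac1{2\pi}\int_{-\omega_0}^{\omega_0}B(\theta)\{1-\Psi(z)\}\frac{d\omega}\theta.$$

*Step 2: $\bar h\le h_0$ and $t\ge t_1$.* Now $\theta_0=\theta_*$ and $qz_0^2=2t^2$. Take $h_0\le t_1^{-2}$. By Lemma 6.6(i),
$$\delta:=1-\Psi(z_0)\ge\kappa t_1^2\bar h.$$
The function $1-\Psi$ has nonnegative real part on the disc $|z-z_0|<z_0/2$. Use Carathéodory's inequality in the first range of Step 1, and the bound on $|\Psi-1|$ in the second. This gives
$$|\Psi(z)-\Psi(z_0)|\le C\delta\,\frac{|\omega|}{z_0}\,e^{q\omega^2/10}.$$
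Integrating and using (10),
$$\mathcal D\ge\delta(1-C/t)\bar F-Cq^{-20}\bar F.$$
For large $t_1$, (11) is then at most $\bar F(1-\bar h+Cq^{-20})$.

*Step 3: $\bar h\le h_0$ and $t\le t_1$.* The integrand of $\mathcal D$ is analytic at $\theta=0$. Move the segment to $\theta=i\omega$. The two horizontal pieces are exponentially small in $q$, by Lemma 6.6(ii). Now insert the expansion of that lemma.

We have $(1-\theta)^{-1}=1+z$. So $z^2(1-\theta)^{-q/2}$ is the second difference of the transforms of $\chi_q^2$, $\chi_{q+2}^2$ and $\chi_{q+4}^2$. Up to an exponentially small error, the quadratic term therefore contributes
$$\frac{q\bar h}4\cdot\frac{2c(c-q-2)}{q(q+2)}f(c)\ge\kappa_1\frac{\bar h(c-q-2)}{\sqrt q},$$
where $\kappa_1>0$ depends only on $t_1$. The cubic remainder contributes $O(\bar h/\sqrt q)$.

For the even part, $|z-i\omega|\le\omega^2$, and Cauchy's estimate gives
$$|\Psi_e(z)-\Psi_e(i\omega)|\le C(q\bar h)^2|\omega|^5e^{q\omega^2/10}.$$
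The function $\Psi_e(i\omega)/(i\omega)$ is odd. It therefore pairs only with the odd part of $B(i\omega)$, whose modulus is
$$|\operatorname{Im}B(i\omega)|\le\{(c-q)|\omega|+q|\omega|^3\}e^{-q\omega^2/5}.$$
Hence $\Psi_e$ contributes $O(\bar h^2(c-q)/\sqrt q)$. Altogether,
$$\mathcal D\ge\frac{\bar h}{\sqrt q}\{\kappa_1(c-q-2)-C-Ch_0(c-q)\}-q^{-20}\bar F.$$
Here $\theta_0\le C(1+t_1)/\sqrt q$. The claim follows from (11) for small $h_0$ and large $K_0$.

*Step 4: $\bar h>h_0$.* Chernoff's bound, Lemma 6.6(i) and (10) give
$$\mathbb P(Q_\varepsilon>c)\le C(1+t)e^{-\kappa h_0t^2}\bar F.$$
This is at most $\bar F/2$ for $t\ge t_2$.

Let $t<t_2$, and put $u=t/\sqrt{1-\bar h}$, allowing $u=\infty$. If $u\ge u_0$, Chebyshev's inequality again gives the bound $\bar F/2$.

If $u<u_0$, apply Result 6.1(3) to the off-diagonal part of the projection matrix $(a_g'a_{g'})$, which has operator norm at most one. Apply the ordinary Berry–Esseen theorem to $\chi_q^2$. Both errors are at most $Cu/(c-q)$. With $\Phi$ and $\varphi$ the standard normal distribution function and density,
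$$\bar F-\mathbb P(Q_\varepsilon>c)\ge\Phi(u)-\Phi(t)-\frac{Cu}{K_0}\ge u\Big\{\frac{h_0\varphi(u_0)}2-\frac C{K_0}\Big\}.$$
Since $u\ge K_0/\sqrt{2q}$, this is at least $q^{-1/2}$ for large $K_0$. ∎

### 6.4 Proof of Theorem 2.1(a)

By Lemma 6.2, it suffices to work with $\mathbb P^*$. Lemmas 6.3 and 6.4 show that $Q$ has density at most $f$ on $[8q,G)$. Since $Q<G$ almost surely, this settles $c\ge8q$. By enlarging $K$, it also settles any bounded range of $q$.

Let $q$ be large and $q+\max(K_0,7)\le c\le8q$. If $\Sigma_g\preceq q^{-5}\sum_j\Sigma_j$ for every $g$, Lemmas 6.3 and 6.5 give the result.

Otherwise, after relabelling, there is a vector $v$ such that the variances $s_g$ of $y_g=v'Z_g$ satisfy $\sum_gs_g=1$ and $s_1\ge q^{-5}$. Put $a_g=A^{-1/2}Z_g$. The law $\mathbb P^*$ is invariant under sign changes of the $Z_g$. Lemma 6.7 therefore gives
$$\mathbb P^*(Q>c)\le\bar F(c)\big(1-\mathbb E^*\bar h/\sqrt q+q^{-19}\big).\tag{12}$$

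It remains to bound $\mathbb E^*\bar h$ from below. Fix all clusters except $g$. Then $D=\det A$ is a nonnegative constant plus a positive semidefinite quadratic form in $Z_g$. So $\mathbb ED^2\le3(\mathbb ED)^2$, and Hölder's inequality gives $\mathbb ED\le3(\mathbb E\sqrt D)^2$. The conditional density of $Z_g$ under $\mathbb P^*$, relative to its original law, thus has $L^2$ norm at most $\sqrt3$.

It follows that $\mathbb E^*y_g^2\le3s_g$ and, for small $\kappa$, that $\mathbb P^*(y_1^2\le\kappa s_1)\le1/4$. With $\mathbb P^*$-probability at least $1/2$,
$$h_1=Z_1'A^{-1}Z_1\ge\frac{y_1^2}{\sum_gy_g^2}\ge\frac{\kappa q^{-5}}{12}.$$
Hence $\mathbb E^*\bar h\ge\kappa q^{-11}$. For large $q$, (12) is at most $\bar F(c)$. ∎

### 6.5 Proof of Theorem 2.1(b)

We work under $\mathbb P$ and normalize $\sum_g\Sigma_g=I_2$.

*Step 1: reduction to one direction.* For a unit vector $e$ and a unit vector $e_\perp$ orthogonal to it, put $y_g=e'Z_g$ and $x_g=e_\perp'Z_g$. Let $t=\sum_gy_g/\|y\|$ and
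$$\mathcal K=\mathcal K(t)=|t|(t^2-c)^{-1/2}\mathbf 1\{t^2>c\}.$$
If $\vartheta$ is a uniform angle, direct integration gives
$$\mathbb E\,\mathcal K(\sqrt u\cos\vartheta)=\mathbf 1\{u>c\}.\tag{13}$$

The map $e\mapsto A^{1/2}e/\|A^{1/2}e\|$ has Jacobian $\sqrt{\det A}/\|y\|^2$. So $\mathbf 1\{Q>c\}$ is the average over $e$ of $\mathcal K\sqrt{\det A}/\|y\|^2$. Since $\det A\le\|x\|^2\|y\|^2$, the Cauchy–Schwarz inequality gives
$$\mathbb P(Q>c)^2\le\sup_e\;\mathbb E\mathcal K\cdot\mathbb E\big[\mathcal K\|x\|^2/\|y\|^2\big].\tag{14}$$

*Step 2: evaluation.* Fix $e$ and put $s_g=\mathbb Ey_g^2$. Define $p_g(\lambda)$ and $m(\lambda)$ as before, and let $\rho(\lambda)=\prod_g(1+\lambda s_g)^{-1/2}$. Under the normalized weight $e^{-\lambda\|y\|^2/2}$, the variable $\sqrt\lambda\sum_gy_g$ is $N(0,m(\lambda))$. Integrating its even moments over $\lambda$ gives
$$\mathbb E\frac{t^{2n}}{\|y\|^2}=\frac12\int_0^\infty\rho(\lambda)\,\mathbb E\big(\sqrt{m(\lambda)}\cos\vartheta\big)^{2n}\,d\lambda.$$
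Moments determine finite measures on $[0,G]$. By (13),
$$\mathcal A:=\mathbb E\frac{\mathcal K}{\|y\|^2}=\frac12\int_{\lambda_c}^\infty\rho,\qquad\text{where } m(\lambda_c)=c.$$

Write $p_g=p_g(\lambda_c)$, $\rho_c=\rho(\lambda_c)$ and $b=\sum_gp_g^2/c$. Put $\alpha_1=1/(1-2b/c)$ and $\alpha_2=1/(1-b)$. Jensen's inequality gives $\rho(\lambda_c(1+u))\le\rho_c(1+ub)^{-c/(2b)}$ for $u\ge0$. Hence $\mathcal A\le\lambda_c\rho_c\alpha_1/c$.

Differentiating the normal density in $s_g$ gives
$$\mathbb E\frac{\mathcal Ky_g^2}{\|y\|^2}=s_g(1+2s_g\partial_{s_g})\mathcal A=s_g\Big\{\frac12\int_{\lambda_c}^\infty\frac{\rho\,d\lambda}{1+\lambda s_g}+\frac{\lambda_c\rho_c}c\,\alpha_2\,p_g(1-p_g)\Big\}.$$
Summing over $g$ yields $\mathbb E\mathcal K=\rho_c\alpha_2$. The expression in braces is at most
$$\frac{\lambda_c\rho_c}c(1-p_g)(\alpha_1+\alpha_2p_g)\le\frac{\lambda_c\rho_c}c\cdot\frac{(\alpha_1+\alpha_2)^2}{4\alpha_2}.$$
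The right side also bounds $\mathcal A$. Now $\mathbb E[x_g^2\mid y]$ is a nonnegative combination of $y_g^2$ and $1$, and $\sum_g\mathbb Ex_g^2=1$. So the same quantity bounds the last factor in (14).

We have $\lambda_c=\sum_gp_g/(1-p_g)$ and $2/c\le0.4$. The product in (14) is therefore at most $\mathcal U\mathcal V(b)$, where
$$\mathcal U=\sum_g\frac{p_g}c\prod_{j\ne g}(1-p_j),\qquad \mathcal V(b)=\Big\{\frac{1-0.7b}{(1-b)(1-0.4b)}\Big\}^2.$$
It remains to prove $\mathcal U\mathcal V(b)\le e^{-c}$.

*Step 3: $b\le4/5$.* Let
$$\phi(p)=-p-\log(1-p+2p^2/11)=\sum_{n\ge2}\sigma_np^n/n.$$
Here $\sigma_n=r_1^n+r_2^n$, where $r_1,r_2\in(0,1)$ have sum $1$ and product $2/11$. In particular, $\sigma_2=7/11$, $\sigma_3=5/11$ and $\sigma_5=31/121$. By the convexity of $\phi(p)/p$,
$$\mathcal U=\Big\{1+\sum_g\frac{p_g^2}{c(1-p_g)}\Big\}\prod_g(1-p_g)\le\prod_g\Big(1-p_g+\frac{p_g^2}c\Big)\le e^{-c-5.5\phi(b)/b}.$$

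The function $D(b)=5.5\phi(b)/b-\log\mathcal V(b)$ has Taylor coefficients
$$\frac{5.5\,\sigma_{n+1}}{n+1}-\frac2n(1+0.4^n-0.7^n),\qquad n\ge1.$$
They are positive for $n=1,2$. They are negative for $n\ge4$, since $5.5\sigma_5<2(1-0.7^4)$. So $D(b)/b^3$ decreases. Finally, $D(4/5)>2.41-2.35>0$.

*Step 4: $b>4/5$.* Put $\ell(b)=-\log(1-b)$, $\psi(b)=\ell(b)/b-1$ and $b'=1-\frac54(1-b)\ge3/4$. Delete any one index. The remaining $p_j$ have sum at least $c-1\ge9/2$, and their ratio $\sum p_j^2/\sum p_j$ is at least $b'$. Since $\psi$ is increasing and convex,
$$\mathcal U\le\exp\{-c+1-4.5\psi(b')\}.$$
The function $\psi-\ell/2$ is increasing and exceeds $0.15$ at $3/4$. Hence
$$4.5\psi(b')-1\ge2.25\,\ell(b)-0.83.$$
On the other hand,
$$\log\mathcal V(b)\le2\ell(b)+2\log(11/17)\le2\ell(b)-0.87.$$
So $\mathcal U\mathcal V(b)\le e^{-c}$ in this case too. ∎

### 6.6 Proof of Theorem 2.3

We follow the invariance method of Mossel, O'Donnell and Oleszkiewicz (2010), applied to the minors of the data matrix. Constants now depend on $q,c,\gamma$ and $M$. Rescale so that $\mathbb E\det A=1$. Put $\delta=\max_g\iota_gd_g$. We may assume $0<\delta<1$.

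For a set $I$ of clusters, let $Z_I$ have columns $Z_g$, $g\in I$. Define
$$U^{(1)}=(\det Z_I)_{|I|=q},\qquad U^{(2)}=(\det(S,Z_I))_{|I|=q-1},\qquad U=(U^{(1)},U^{(2)}).$$
By Cauchy–Binet, $\|U^{(1)}\|^2=\det A$ and $\|U^{(2)}\|^2=S'\operatorname{adj}(A)S$. So rejection implies
$$\mathcal P(U):=\|U^{(2)}\|^2-c\|U^{(1)}\|^2\ge0.$$
This includes the cases in which $A$ or $R\hat V_GR'$ is singular.

The vector $U$ is multilinear of degree $q$ in distinct clusters. Write $U=U_{-g}+B_g\xi_g$, where $U_{-g}$ and the matrix $B_g$ do not involve cluster $g$. Terms indexed by different sets of clusters are orthogonal. Hence
$$\mathbb E\|U\|^2=q+1,\qquad \mathbb E\mathcal P=q-c,\qquad \mathbb E\|B_g\|_F^2=(q+1)\iota_g.$$
These identities persist when any of the $\xi_g$ are replaced by standard normal vectors.

We need one moment inequality. Let $F$ be a homogeneous multilinear polynomial of degree $j$ in the $\xi_g$, with values in a Euclidean space. Then
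$$\|F\|_{2+\gamma}\le C^j\|F\|_2.$$
To prove it, group the terms by their largest cluster index. This writes $F$ as a sum of martingale differences $F_g\xi_g$. The inequalities of Burkholder and Minkowski give $\|F\|_{2+\gamma}^2\le C\sum_g\|F_g\|_{2+\gamma}^2$, with Frobenius norms inside. Induction on $j$ and orthogonality finish the argument. In particular,
$$\mathbb E\|B_g\|_F^{2+\gamma}\le C\iota_g^{1+\gamma/2}.$$

Let $\psi$ be a smooth increasing function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $0<\eta\le1$, set
$$\Lambda(U)=\psi(\mathcal P(U)/\eta)\,\psi(1-\eta\|U\|^2).$$
Its first three derivatives have operator norms at most $C\eta^{-9/2}$, whatever the dimension of $U$.

Replace the $\xi_g$ by normal vectors one at a time. The first two moments match, so Taylor's formula bounds the $g$th change in $\mathbb E\Lambda$ by $C\eta^{-9/2}\iota_g^{1+\gamma/2}$. An optimal coupling bounds the same change by $C\eta^{-9/2}\iota_g^{1/2}d_g$. A weighted geometric mean gives
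$$\min(\iota_g^{1+\gamma/2},\ \delta\iota_g^{-1/2})\le\iota_g\,\delta^{\gamma/(3+\gamma)}.$$
Since $\sum_g\iota_g=q$, the total change is at most $C\eta^{-9/2}\delta^{\gamma/(3+\gamma)}$.

For normal clusters, $\mathcal P$ is a polynomial of degree $2q$, and $\mathbb E|\mathcal P|\ge c-q\ge2$ by Theorem 2.2. Carbery and Wright (2001) show that a polynomial $F$ of degree $d$ in normal variables satisfies
$$\mathbb P(|F|\le\eta\,\mathbb E|F|)\le Cd\,\eta^{1/d}.$$
Since $c$ is conservative, the normal clusters satisfy $\mathbb P(\mathcal P>-\eta)\le\bar F(c)+C\eta^{1/(2q)}$.

Markov's inequality gives $\mathbb P(\|U\|^2>1/\eta)\le(q+1)\eta$. For the original clusters, we conclude that
$$\mathbb P(\mathcal P\ge0)\le\bar F(c)+C\eta^{1/(2q)}+C\eta^{-9/2}\delta^{\gamma/(3+\gamma)}.$$
Choosing $\eta$ to balance the last two terms proves the theorem. ∎
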